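# SHARP RATES FOR COVARIATES VERSUS REPLICATIONS IN OFFLINE SIMULATION ONLINE APPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In offline-simulation-online-application (OSOA), each design is simulated $n$ times at $m$ random covariates, and stochastic kriging (SK) models built from the output support real-time decisions. We ask how much of the budget $N=mn$ can be spent on replications. We assume correctly specified, centered SK models with normal noise. For every continuous trace-class kernel and every covariate distribution, we bound the integrated mean squared error (IMSE) from both sides by one deterministic rate function. We then find exact exponents when $m=N^\beta$, for spectral tails of order $e^{-|\omega|^q}$ and covariate tails of order $e^{-|x|^p}$. Replication costs nothing in asymptotic IMSE if $1/p+1/q<1$, and does not improve the exponent if $1/p+1/q>1$. The squared exponential kernel with Gaussian covariates lies on the boundary. There the IMSE is $N^{-1+o(1)}$ exactly when $\beta\ge(2/\theta)\tanh(\theta/2)$, for an explicit model parameter $\theta$. In that range the integrated probability of false selection is only polynomially small, namely $N^{-\sinh(\theta)/\theta+o(1)}$. For this model we also determine both exponents below the threshold, and the best exponents attainable by sequential allocation of replications to the sampled covariates.

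## 1 INTRODUCTION

Simulation is used to evaluate the designs of a complex system and to choose among them. The answer often depends on covariates, such as a demand level or a patient's characteristics, that become known only when a decision is due. By then it is too late to simulate. The OSOA framework of Shen, Hong, and Zhang (2017) therefore runs the experiments beforehand, on covariate values that may occur, and answers the online question with a fitted model.

Gao, Li, and Du (2019) asked how much online accuracy a given offline effort buys. They draw $m$ covariates from their population distribution, run $n$ replications of each design at each of them, and fit SK models. Accuracy is measured by the IMSE and the integrated probability of false selection (IPFS). For exponentially decaying kernels whose eigenfunctions have uniformly bounded moments of order $2r$, they bound both measures by $\max\{(mn)^{-1},m^{-r/2}\}$, up to logarithms. Further assumptions on the kriging variance give exponential bounds on the IPFS. Li, Gao, and Du (2023) supply the proofs and treat more kernels. Their Remark 5 infers from the bounds that $m$ should be as large as possible.

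Covariates and replications are different resources. The former often come from a limited historical record, while the latter cost only computer time. Upper bounds alone cannot say when one can replace the other. Moreover, the moment condition fails in the leading example of Gao et al. (2019), the squared exponential kernel with Gaussian covariates. There the $l$-th eigenfunction has a fixed share of its $L_2$ mass at distance of order $\sqrt l$ from the center. That region has exponentially small probability, so the higher moments grow exponentially in $l$.

In this paper, we give two-sided results for centered SK models with a known kernel and normal noise. Write $N=mn$.

- **Any continuous trace-class kernel and any covariate distribution (Theorem 1).** The IMSE is governed by an ideal experiment with infinitely many covariates, from which the most valuable set of probability about $1/m$ has been deleted. For exponentially decaying kernels, the deleted probabilities in our two bounds differ by a power of $\log N$.
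- **A dichotomy (Theorem 2).** Let $m=N^{\beta+o(1)}$ with $0<\beta\le1$. Let the kernel be stationary with spectral tail of order $e^{-|\omega|^q}$, and let the covariate tail be of order $e^{-|x|^p}$. If $1/p+1/q<1$, the IMSE is asymptotically that of infinitely many covariates. If $1/p+1/q>1$, both measures are $m^{-1+o(1)}$, and no allocation of replications does better.
- **The squared exponential kernel with Gaussian-type covariates (Theorem 3).** This is our main result. In every dimension there is a sharp threshold $\beta^*\in(0,1)$ for an IMSE of $N^{-1+o(1)}$. We find the exact exponents of both measures for every $\beta$, with equal replications and with the best sequential allocation on the sampled covariates. The IPFS is always polynomial in $N$.

Two bodies of earlier work are closest to ours. The first concerns replication and learning curves in kriging. Ankenman, Nelson, and Staum (2010), Binois et al. (2019) and Wang and Haaland (2019) develop allocation rules and design principles. The IMSE of the ideal experiment is a lower bound on the expected IMSE (Opper and Vivarelli 1999). It is also the limit of the IMSE when the noise variance grows in proportion to $m$ (Le Gratiet and Garnier 2015). For bounded kernels, the analysis of Mourtada and Rosasco (2022) gives an upper bound larger by a factor $O(n)$. This settles the order of the IMSE for bounded $n$. To our knowledge, neither the threshold nor the exact exponents for growing $n$ were known, and the IPFS exponent was not known even for $n=1$.

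The second concerns extrapolation of analytic functions from noisy values. Demanet and Townsend (2019) treat data on an interval. Batenkov, Demanet, and Mhaskar (2019) treat entire functions seen through a window that decays faster than they grow, which is the mechanism behind our case $1/p+1/q<1$. The line $1/p+1/q=1$ is that of the uncertainty principle of Morgan (1934). In Theorem 3 growth and decay balance, and the data stop abruptly at the edge of the sample. This produces a free boundary problem, which we solve explicitly by the Schwarz function method (Davis 1974). Matching a subharmonic envelope by a $\bar\partial$ construction is a standard technique for Bergman kernels (Berman 2009). The deletion procedure in Theorem 1 adapts the outlier removal method of Dunagan and Vempala (2004).

## 2 PROBLEM STATEMENT

We use the following notation:

- $k\ge2$: number of designs;
- $P$: covariate distribution on $\mathscr X\subseteq\mathbb R^d$;
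- $\mathbf x_1,\dots,\mathbf x_m$ and $\mathbf x^*$: offline covariates and test covariate, drawn independently from $P$;
- $n$: replications of each design at each $\mathbf x_j$, with $N=mn$ and $L=\log N$;
- $y_i(\mathbf x)$: mean performance of design $i$;
- $K$: covariance kernel of each $y_i$, with $K_{\mathbf x}=K(\mathbf x,\cdot)$ and eigenvalues $\mu_l$ with respect to $P$;
- $\mathbb H$: reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$;
- $\sigma^2>0$: variance of one replication;
- $\Delta_0>0$: indifference-zone parameter.

For a measure $\nu$, let $T_\nu=\int K_{\mathbf x}\otimes K_{\mathbf x}\,d\nu$, an operator on $\mathbb H$, and define

$$v_\nu(\mathbf x)=\langle K_{\mathbf x},(I+T_\nu)^{-1}K_{\mathbf x}\rangle=\sup\Big\{|f(\mathbf x)|^2:\ \|f\|^2+\int|f|^2d\nu\le1\Big\}.\tag{1}$$

We call the functions in this supremum *admissible*. Allowing them to be complex does not change its value. If a design receives $n_j$ replications at $\mathbf x_j$, its SK predictor has mean squared error $v_\nu$ with $\nu=\sigma^{-2}\sum_jn_j\delta_{\mathbf x_j}$. We write $v$ for the case $n_j\equiv n$.

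Let $\hat\imath(\mathbf x)$ be the design with the smallest SK prediction. The IMSE and IPFS are

$$\mathscr M=\int v\,dP,\qquad \mathscr P=\Pr\Big(y_{\hat\imath(\mathbf x^*)}(\mathbf x^*)-\min_iy_i(\mathbf x^*)\ge\Delta_0\ \Big|\ \mathbf x_1,\dots,\mathbf x_m\Big).$$

We also consider general *policies*. A policy sees the $\mathbf x_j$, assigns at most $kN$ replications sequentially to pairs $(i,\mathbf x_j)$, and then uses any predictor and any selection rule. It cannot create new covariates. Let $\mathscr M^\circ$ and $\mathscr P^\circ$ be the infima over policies of the largest IMSE among the designs and of the IPFS.

Given the data of any policy, the $y_i$ are independent Gaussian processes with variances of the form (1). These variances are at least

$$v^\circ(\mathbf x)=\sup\big\{|f(\mathbf x)|^2:\ \|f\|^2+kN\sigma^{-2}\max_j|f(\mathbf x_j)|^2\le1\big\}.$$

Thus $\int v^\circ dP\le\mathscr M^\circ\le\mathscr M$ and $\mathscr P^\circ\le\mathscr P$.

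We next introduce the rate functions. For a Borel set $S$, let $T_S$ and $v_S$ correspond to $\nu=N\sigma^{-2}P|_S$. This is the ideal experiment that samples continuously on $S$ and nowhere else. Put

$$R(\delta,N)=\sup\Big\{\int_{\mathscr X}v_S\,dP:\ P(S^c)\le\delta\Big\},\qquad \Gamma=\log\det(I+T_{\mathscr X})=\sum_l\log(1+N\mu_l/\sigma^2).$$

In particular, $R(0,N)=\sum_l\mu_l/(1+N\mu_l/\sigma^2)$ is the IMSE with infinitely many covariates.

The remaining rate functions have parameters $h>0$ and $t\ge\vartheta\ge0$, with $t>0$. For odd $l\ge1$, set $a_l=1/(\cosh lt-\cosh\vartheta)$ if $t>\vartheta$. If $t=\vartheta$, set $a_1=1$ and all other $a_l=0$. Define $A>0$ and $Z$ by

$$A^{-2}=\frac12\sum_{l\text{ odd}}a_l^2\,(lt\sinh lt-\cosh lt+\cosh\vartheta),\qquad Z(s)=A\sum_{l\text{ odd}}a_l\cosh ls\quad(|\operatorname{Re}s|<t).\tag{2}$$

Let $b_0=Z(0)$ and $b_1=Z(t/2)$. The exponents of the IPFS and the IMSE will be

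$$\psi(\vartheta,t)=hb_1^2,\qquad \alpha(\vartheta,t)=\min\Big\{1,\ \min_{0\le r\le t/2}\Big[hZ(r)^2+2\int_r^{t/2}\big(Z(t-s)-Z(s)\big)Z'(s)\,ds\Big]\Big\}.\tag{3}$$

Our assumptions are as follows.

**Assumption 1** The $y_i$ are independent centered Gaussian processes with a common, known, continuous kernel $K$, and $0<\int K(\mathbf x,\mathbf x)\,dP<\infty$. The simulation errors are independent $N(0,\sigma^2)$ variables. The processes, errors and covariates are mutually independent.

**Assumption 2** $\mathscr X=\mathbb R^d$, and $P$ has a positive continuous density of the form $\exp\{-Q(\mathbf x)+o(|\mathbf x|^p)\}$ as $|\mathbf x|\to\infty$. Here $Q$ is continuous, even, positive away from $0$, and homogeneous of degree $p>0$.

**Assumption 3** $K(\mathbf x,\mathbf x')=\int e^{\mathrm i\omega\cdot(\mathbf x-\mathbf x')}\rho(\omega)\,d\omega$ for an even probability density $\rho$ that satisfies $ce^{-C|\omega|^q}\le\rho(\omega)\le Ce^{-c|\omega|^q}$ for some $c,C,q>0$.

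**Assumption 4** $N\to\infty$ and $\log m/\log N\to\beta\in(0,1]$, with the model fixed.

Nondegenerate normal distributions and their finite mixtures have $p=2$. The squared exponential kernel has $q=2$. A fixed $n$ gives $\beta=1$.

Below, $c$ and $C$ are positive constants that do not depend on $N$ and may change between lines. "With high probability" means with probability tending to one over the $\mathbf x_j$, and $o_P(1)$ refers to the same randomness.

Under Assumption 2, the density of $P$ within a bounded distance of $\mathbf x$ is $e^{-Q(\mathbf x)}N^{o(1)}$, uniformly over $Q(\mathbf x)\le CL$. Also, for fixed $0<b<b'\le\infty$,

$$P(bL<Q\le b'L)=N^{-b+o(1)},\qquad\int_{Q\le bL}e^{Q}\,dP=N^{o(1)}.\tag{4}$$

## 3 MAIN RESULTS

We begin with the general rate function.

**Theorem 1** Under Assumption 1, for all $m,n\ge1$ and $\xi,\epsilon\in(0,1)$, with probability at least $1-3\xi$,

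$$\xi\,R\Big(\frac{\xi}{m},N\Big)\ \le\ \mathscr M\ \le\ \frac1{1-\epsilon}\,R\Big(\frac{\Gamma^2}{\epsilon^2\xi m},N\Big).$$

Moreover, $\mathrm E[R(0,N)/\mathscr M]\le1$.

*Proof.* For the lower bound, fix $S$ with $P(S^c)\le\xi/m$. Put $f_{\mathbf x}=(I+T_S)^{-1}K_{\mathbf x}$ and

$$D(\mathbf x)=\|f_{\mathbf x}\|^2+n\sigma^{-2}\sum_jf_{\mathbf x}(\mathbf x_j)^2\,1_S(\mathbf x_j).$$

Then $f_{\mathbf x}(\mathbf x)=v_S(\mathbf x)=\mathrm ED(\mathbf x)$. With probability at least $1-\xi$, all $\mathbf x_j$ lie in $S$. On this event (1) gives $v_S^2\le vD$, so by Cauchy–Schwarz

$$\Big(\int v_S\,dP\Big)^2\le\mathscr M\int D\,dP.$$

Markov's inequality yields $\Pr(\mathscr M<\xi\int v_S\,dP)\le2\xi$. Now let $\int v_S\,dP$ increase to its supremum. The choice $S=\mathscr X$ in the same display gives the last assertion.

For the upper bound, put $\ell_S=N\sigma^{-2}v_S$ and $\Lambda=\epsilon^2\xi m/\Gamma$. Define $S_0=\mathscr X$ and $S_{r+1}=\{\mathbf x\in S_r:\ell_{S_r}(\mathbf x)\le\Lambda\}$. By concavity of $\log\det$,

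$$\log\det(I+T_{S_r})-\log\det(I+T_{S_{r+1}})\ge\int_{S_r\setminus S_{r+1}}\ell_{S_r}\,dP\ge\Lambda P(S_r\setminus S_{r+1}).$$

Hence $S=\bigcap_rS_r$ satisfies $P(S^c)\le\Gamma/\Lambda$. Since $T_{S_r}\to T_S$ in trace norm, $\ell_S\le\Lambda$ on $S$.

Let $u_j=\sigma^{-1}\sqrt N\,1_S(\mathbf x_j)(I+T_S)^{-1/2}K_{\mathbf x_j}$. Then $\|u_j\|^2\le\Lambda$ and $\mathrm E\|u_j\|^2=\operatorname{tr}[T_S(I+T_S)^{-1}]\le\Gamma$. In Hilbert–Schmidt norm,

$$\mathrm E\Big\|\frac1m\sum_ju_j\otimes u_j-\mathrm E\,u_1\otimes u_1\Big\|_{\rm HS}^2\le\frac{\Lambda\Gamma}m=\epsilon^2\xi.$$

With probability at least $1-\xi$, this deviation is at most $\epsilon$. In that case $I+n\sigma^{-2}\sum_jK_{\mathbf x_j}\otimes K_{\mathbf x_j}\succeq(1-\epsilon)(I+T_S)$, and so $v\le v_S/(1-\epsilon)$. ∎

Theorem 1 places no condition on the eigenfunctions. If $\mu_l\le C\exp(-cl^\kappa)$, then $\Gamma=O(L^{1+1/\kappa})$, so the two deleted probabilities differ by a power of $\log N$. The cost of having few covariates is thus the cost of extrapolating into a region of probability about $1/m$. The next four lemmas prepare for computing that cost. The first links the IPFS to the kriging variance.

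**Lemma 1** Suppose Assumption 1 holds and $K(\mathbf x,\mathbf x)\equiv1$.

(a) If all designs use the same nonsequential allocation, with variance $v_\nu$, the IPFS is at most $2k\int\exp\{-\Delta_0^2/(8v_\nu)\}\,dP$.

(b) For each $b>0$ there is $c>0$ such that $\mathscr P\ge cP(v\ge b)$ and $\mathscr P^\circ\ge cP(v^\circ\ge b)$.

*Proof.* A false selection at $\mathbf x$ requires some prediction error of size at least $\Delta_0/2$. Each error is $N(0,v_\nu(\mathbf x))$, which gives (a).

For (b), the $k$ posterior means at $\mathbf x$ have second moments at most $1$ under any policy. With probability at least $1/2$ they all lie in $[-\sqrt{2k},\sqrt{2k}]$. Suppose this happens and the posterior variances are at least $b$. Then the selected design's performance minus that of any other design is conditionally normal, with mean at least $-2\sqrt{2k}$ and variance at least $2b$. It exceeds $\Delta_0$ with probability bounded away from zero. ∎

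**Lemma 2** Suppose Assumption 3 holds. Fix $\delta>0$ and partition $\mathbb R^d$ into cubic cells of side $N^{-\delta}$. For large $N$, if $\nu(B)\ge w$ for every cell $B$ within distance $1$ of $\mathbf x$, then $v_\nu(\mathbf x)\le C(w^{-1}+N^{-1})$. The constant does not depend on $\nu$, $w$ or $\mathbf x$.

*Proof.* Let $f$ be real and admissible. Each of these cells contains a point where $f^2\le1/w$. Mark one such point in each.

Choose an integer $r\ge1/(2\delta)$, and let $\tau$ be the Taylor polynomial of $f$ at $\mathbf x$ of degree $r-1$. Take a cube $B'$ made of $J^d$ cells and containing $\mathbf x$. Equivalence of norms on polynomials and scaling give

$$\sup_{B'}|\nabla\tau|\le C_{r,d}\,(JN^{-\delta})^{-1}\sup_{B'}|\tau|.$$

So for a large fixed $J$, $\sup_{B'}|\tau|$ is at most twice the maximum of $|\tau|$ over the marked points in $B'$.

Since $\rho$ has all moments, the derivatives of order $r$ are uniformly bounded on the unit ball of $\mathbb H$. Thus $|f-\tau|\le CN^{-r\delta}\le CN^{-1/2}$ on $B'$. It follows that $|f(\mathbf x)|=|\tau(\mathbf x)|\le2w^{-1/2}+CN^{-1/2}$. ∎

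**Lemma 3** Suppose Assumptions 1–4 hold and fix $\epsilon\in(0,\beta)$. For large $N$, $v_{\mathscr X}\le N^{-1+\epsilon}e^{Q}$ everywhere. Moreover, with high probability:

(a) $\max_jQ(\mathbf x_j)\le(\beta+\epsilon)L$;

(b) $v\le N^{-1+\epsilon}e^Q$ on $\{Q\le(\beta-\epsilon)L\}$;

(c) some nonsequential allocation of at most $N$ replications per design has variance at most $N^{-1+\epsilon}$ on $\{Q\le(\beta-\epsilon)L\}$.

*Proof.* Take $\delta=\epsilon/(2d)$. If $Q(\mathbf x)\le L$, each cell $B$ within distance $1$ of $\mathbf x$ has $P(B)=N^{-\epsilon/2+o(1)}e^{-Q(\mathbf x)}$. Lemma 2 gives the bound on $v_{\mathscr X}$ at such points. Elsewhere it follows from $v_{\mathscr X}\le1$.

Part (a) follows from (4) and a union bound.

There are $N^{\epsilon/2+o(1)}$ cells within distance $1$ of $\{Q\le(\beta-\epsilon)L\}$, and each has $mP(B)\ge N^{\epsilon/2-o(1)}$. By Chernoff's bound, with high probability each contains at least $mP(B)/2$ covariates. Lemma 2 then gives (b). For (c), pick one covariate in each of these cells, divide the budget equally among them, and apply Lemma 2 again. ∎

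**Lemma 4** Under Assumptions 1–4, $R(0,N)=N^{-1+o(1)}$. If in addition $N\int_{Q>\beta'L}v_{\mathscr X}\,dP\to0$ for some $\beta'\in(0,\beta)$, then $\mathscr M=(1+o_P(1))R(0,N)$.

*Proof.* Lemma 3, the bound $v_{\mathscr X}\le1$ and (4) give $R(0,N)\le N^{-1+o(1)}$. The largest eigenvalue alone contributes at least $c/N$. The inequality $\log(1+u)\le\{1+\log(1+u)\}u/(1+u)$ then gives $\Gamma\le CLN\,R(0,N)=N^{o(1)}$.

Let $\delta_N=N^{-\beta+o(1)}$. Uniformly over sets with $P(S^c)\le\delta_N$, Lemma 3 and the hypothesis give

$$\operatorname{tr}\big[(I+T_{\mathscr X})^{-1}(T_{\mathscr X}-T_S)\big]=\frac N{\sigma^2}\int_{S^c}v_{\mathscr X}\,dP\le\delta_NN^{\beta'+o(1)}+o(1)\to0.$$

So $I+T_S\succeq(1-o(1))(I+T_{\mathscr X})$, and $R(\delta_N,N)/R(0,N)\to1$. By Theorem 1, the nonnegative variable $R(0,N)/\mathscr M$ is at least $1-o_P(1)$ and has mean at most $1$. It therefore tends to $1$ in probability. ∎

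**Theorem 2** Suppose Assumptions 1–4 hold.

(i) If $1/p+1/q>1$, each of $\mathscr M$, $\mathscr M^\circ$, $\mathscr P$ and $\mathscr P^\circ$ equals $m^{-1+o_P(1)}$.

(ii) If $1/p+1/q<1$, then $\mathscr M=(1+o_P(1))R(0,N)$, and each of $\mathscr P$ and $\mathscr P^\circ$ equals $\exp\{-(\log N)^{p(1-1/q)+o_P(1)}\}$.

*Proof.* We use a classical fact (Gelfand and Shilov 1968, Chapter IV). If $p',q'>0$ and $1/p'+1/q'>1$, there is a nonzero function $g$ on $\mathbb R$ with $|g(x)|\le Ce^{-c|x|^{p'}}$ and $|\hat g(\omega)|\le Ce^{-c|\omega|^{q'}}$.

Take a real or imaginary part, translate, normalize and form a tensor product. This gives a real $g$ on $\mathbb R^d$ with bounds of the same form and $g(0)=1$. If $q'>q$, then $\int|\hat g|^2/\rho<\infty$, so all translates of $g$ lie in $\mathbb H$ and have equal norms. Use them as test functions. Whenever $1/p'+1/q>1$, we obtain constants $b,C>0$ such that

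$$v^\circ(\mathbf x)\ge b\quad\text{if }\min_j|\mathbf x-\mathbf x_j|\ge CL^{1/p'}.\tag{5}$$

(i) Lemma 3(b) and (4) give $\mathscr M\le N^{-\beta+o_P(1)}$, and Lemma 1(a) gives $\mathscr P\le C\mathscr M$.

For the lower bounds, use (5) with some $p'>p$. By Lemma 3(a), with high probability the shell $\{(\beta+2\epsilon)L<Q\le(\beta+3\epsilon)L\}$ is at distance at least $cL^{1/p}$ from every $\mathbf x_j$. Thus $v^\circ\ge b$ on a set of probability $N^{-\beta-2\epsilon+o(1)}$. This bounds $\mathscr M^\circ$ from below, and Lemma 1(b) does the same for $\mathscr P^\circ$. Let $\epsilon\to0$.

(ii) Put $q^*=q/(q-1)$, so that $q^*<p$. Every $f$ with $\|f\|\le1$ is entire, and Cauchy–Schwarz in its Fourier representation gives

$$|f(\mathbf x+\mathrm i\mathbf u)|^2\le\int e^{-2\omega\cdot\mathbf u}\rho(\omega)\,d\omega\le C\exp(C|\mathbf u|^{q^*}).\tag{6}$$

Fix $\epsilon<\beta/8$, and let $v_\nu$ be either $v_{\mathscr X}$ or, on the event of Lemma 3, $v$. Take $a=cL^{1/p}$ and $Y=cL^{1/q^*}$ with $c$ small. For admissible $f$ and a unit vector $\mathbf e$, the subharmonic function $L^{-1}\log|f(z\mathbf e)|^2$ is at most $-1+2\epsilon$ on $[-a,a]$. It is at most $2\epsilon$ for $|z|\le Y$.

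Apply the maximum principle between this segment and the ellipse $|z+\sqrt{z^2-a^2}|=Y$. This gives

$$\frac{\log v_\nu(\mathbf x)}L\le-1+2\epsilon+\frac{\log(2\max\{|\mathbf x|,a\}/a)}{\log(Y/a)}.\tag{7}$$

For $2|\mathbf x|\ge Y$, (7) holds trivially. Note that $\log(Y/a)\sim(1/q^*-1/p)\log L$.

On $\{Q\le2L\}$ the last term of (7) is $o(1)$. Hence $N\int_{Q>\beta L/2}v_{\mathscr X}\,dP\le N^{2\epsilon-\beta/2+o(1)}+N^{-1+o(1)}\to0$, and Lemma 4 gives the claim for $\mathscr M$.

For any small $\gamma>0$, a small enough $\epsilon$ in (7) gives $v\le N^{-c}$ on $|\mathbf x|\le L^{1/q^*-\gamma}$. By Lemma 1(a), $\mathscr P\le\exp(-cL^{p/q^*-p\gamma})$ with high probability. Conversely, (5) holds for every $p'<q^*$. With Lemmas 3(a) and 1(b), it gives $\mathscr P^\circ\ge\exp(-CL^{p/p'})$ with high probability. Let $\gamma\to0$ and $p'\to q^*$. ∎

Theorem 2 leaves out the case $p=q=2$. **For the rest of this section, $K(\mathbf x,\mathbf x')=\exp(-|\mathbf x-\mathbf x'|^2/2)$ and Assumption 2 holds with $p=2$.** Other length scales, including anisotropic ones, reduce to this case by a linear change of variables. Define $h$, $\theta>0$ and $\beta^*$ by

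$$h=\min_{|\mathbf e|=1}Q(\mathbf e),\qquad\cosh\theta=1+h,\qquad\beta^*=\frac2\theta\tanh\frac\theta2.$$

For normal covariates, $1/(2h)$ is the largest eigenvalue of the covariance matrix.

The integral in (6) now equals $e^{2|\mathbf u|^2}$. On the scale $\sqrt L$, the function $L^{-1}\log|f|^2$ along a complex line therefore faces two obstacles. The prior imposes $2(\operatorname{Im}z)^2$ everywhere, and the data impose a lower obstacle on a segment. The next lemma constructs the extremal function. We write $z=x+\mathrm iy$ and $\eta=\cosh\vartheta-1$.

**Lemma 5** Let $t\ge\vartheta\ge0$ with $t>0$. There are a bounded domain $\Omega\subset\mathbb C$, whose closure meets $\mathbb R$ in $[-b_1,b_1]$ and which contains $(-b_1,b_1)$, and a continuous subharmonic function $U$ on $\mathbb C$ such that:

(a) $U\le2y^2$, with equality outside $\Omega$;

(b) $U(x)=\eta x^2-1$ on $[-b_0,b_0]$, and $U$ is harmonic on $\Omega\setminus[-b_0,b_0]$;

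(c) $U(\pm Z(r))=-2\int_r^{t/2}(Z(t-s)-Z(s))Z'(s)\,ds$ for $0\le r\le t/2$.

In particular, $U<0$ on $(-b_1,b_1)$ and $U=0$ on the rest of $\mathbb R$.

*Proof.* **Step 1: the domain.** For $u>|\operatorname{Re}s|$, summing geometric series gives

$$\sum_{l\text{ odd}}e^{-lu}\cosh ls=\Phi_u(\cosh s),\qquad\Phi_u(\zeta)=\frac{\sinh u}4\Big(\frac1{\cosh u-\zeta}-\frac1{\cosh u+\zeta}\Big).$$

The imaginary part of $\Phi_u(\zeta)$ has the sign of $\operatorname{Im}\zeta$.

If $t>\vartheta$, then $a_l=\sum_{j\ge1}c_je^{-jlt}$, where $c_j=2\sinh(j\vartheta)/\sinh\vartheta>0$, read as $2j$ when $\vartheta=0$. So $Z(s)=F(\cosh s)$ with $F=A\sum_jc_j\Phi_{jt}$. If $t=\vartheta$, the same identity holds with $F(\zeta)=A\zeta$.

On the filled ellipse $E=\{\cosh s:|\operatorname{Re}s|\le t/2\}$ we have

$$|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|\le\sqrt{\cosh t}<\cosh jt.$$

Hence $|\arg(\cosh jt\pm\zeta)|<\pi/4$, which gives $\operatorname{Re}\Phi_{jt}'>0$. So $\operatorname{Re}F'>0$ on a convex neighborhood of $E$, and $F$ is injective there.

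Let $\Omega=F(\operatorname{int}E)$, which has an analytic boundary. The function $F$ is odd and preserves the sign of the imaginary part, so $\Omega$ meets $\mathbb R$ as stated. Modulo $2\pi\mathrm i$, $Z$ maps the strip $0<\operatorname{Re}s<t/2$ conformally onto $\Omega\setminus[-b_0,b_0]$. The imaginary axis goes to the segment, and $0<\operatorname{Im}s<\pi$ corresponds to $y>0$.

**Step 2: the function.** Let $G(s)=Z(t-s)-\cosh\vartheta\,Z(s)$ for $0<\operatorname{Re}s<t$. The identity

$$\cosh l(t-s)-\cosh\vartheta\cosh ls=(\cosh lt-\cosh\vartheta)e^{-ls}-(\cosh\vartheta-e^{-lt})\sinh ls$$

shows that

$$G(s)=\begin{cases}\dfrac A{2\sinh s}-A\displaystyle\sum_{l\text{ odd}}a_l(\cosh\vartheta-e^{-lt})\sinh ls,&t>\vartheta,\\[2mm]-A\sinh\vartheta\,\sinh s,&t=\vartheta.\end{cases}\tag{8}$$

Since $Z'(s)=F'(\cosh s)\sinh s$, the product $GZ'$ extends holomorphically to $|\operatorname{Re}s|<t$. It is even, $\pi\mathrm i$-periodic, and real on both axes. Therefore

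$$W(s)=2\operatorname{Re}\int_0^sG(u)Z'(u)\,du$$

is harmonic, vanishes on the imaginary axis, and is $\pi\mathrm i$-periodic. Define $U$ on $\overline\Omega$ by

$$U(Z(s))=W(s)+\eta\operatorname{Re}\big(Z(s)^2\big)-1,\qquad0\le\operatorname{Re}s\le t/2.\tag{9}$$

This function is well defined, continuous, and even in both $x$ and $y$. It satisfies (b). Off the segment,

$$U_x-\mathrm iU_y=2G(s)+2\eta Z(s)=2\big(Z(t-s)-Z(s)\big).\tag{10}$$

When $\operatorname{Re}s=t/2$ we have $Z(t-s)=\overline{Z(s)}$, so (10) equals $-4\mathrm iy$. Thus $U$ and $2y^2$ have the same gradient on $\partial\Omega$, and their difference is constant there.

To find the constant, average over $\operatorname{Im}s\in[0,2\pi]$. On every vertical line $GZ'$ has mean $\frac{A^2}2\sum_lla_l^2\sinh lt$. So on $\operatorname{Re}s=t/2$ the means of $W$, $\operatorname{Re}(Z^2)$ and $2y^2$ are, respectively,

$$\frac{A^2}2\sum_la_l^2\,lt\sinh lt,\qquad\frac{A^2}2\sum_la_l^2,\qquad\frac{A^2}2\sum_la_l^2(\cosh lt-1).$$

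By (2) and (9), the constant is zero. Extend $U$ by $2y^2$ outside $\Omega$. The extension is $C^1$ off the segment. Integrating (10) along the real axis gives (c). The sign of $U$ on $\mathbb R$ follows because $Z$ increases on $[0,t)$ and $\eta\ge0$.

**Step 3: the inequalities.** Let $V=2y^2-U$. By (10), $V_y=2\operatorname{Im}[Z(s)+Z(t-s)]$ on $\Omega\setminus[-b_0,b_0]$. For $t>\vartheta$,

$$Z(s)+Z(t-s)=A\sum_jc_j\big(\Phi_{(j-1/2)t}+\Phi_{(j+1/2)t}\big)\big(\cosh(t/2-s)\big).$$

For $t=\vartheta$, the left side is a positive multiple of $\cosh(t/2-s)$. Now $\operatorname{Im}\cosh(t/2-s)<0$ when $0<\operatorname{Re}s<t/2$ and $0<\operatorname{Im}s<\pi$. Hence $V_y\le0$ throughout the upper half-plane. Since $V=0$ for large $y$, we get $V\ge0$ there. Symmetry and continuity prove (a).

Off the segment, $U$ is $C^1$ and piecewise smooth with Laplacian $0$ or $4$, so it is subharmonic. Near the open segment, its distributional Laplacian is the measure $2U_y(x,0+)\,dx=-2V_y(x,0+)\,dx\ge0$. The two endpoints are removable because $U$ is continuous. ∎

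The next two propositions show that $U$ controls the kriging variance from above and from below.

**Proposition 1** Let $0<\epsilon<hb_0^2$ and $\lambda=(1-\epsilon/(hb_0^2))^{1/2}$. If $v_\nu\le N^{-1+\epsilon}e^{\eta Q/h}$ on $\{Q\le(hb_0^2-\epsilon)L\}$, then for every $\mathbf x\in\mathbb R^d$,

$$\frac{\log v_\nu(\mathbf x)}L\le\epsilon+U\Big(\lambda^{-1}\sqrt{Q(\mathbf x)/(hL)}\Big).$$

*Proof.* Write $\mathbf x=|\mathbf x|\mathbf e$ with $|\mathbf e|=1$, and put $a=\lambda\sqrt{h/Q(\mathbf e)}\le1$. For admissible $f$, the function $u(z)=L^{-1}\log|f(a\sqrt L\,z\mathbf e)|^2$ is subharmonic, and $u\le2y^2$ by (6).

For real $|z|\le b_0$ we have $Q(a\sqrt Lz\mathbf e)=\lambda^2hLz^2\le(hb_0^2-\epsilon)L$, so $u(z)\le\eta z^2-1+\epsilon$. Thus $u\le U+\epsilon$ on the segment and outside $\Omega$. By the maximum principle this holds everywhere. Take $z=|\mathbf x|/(a\sqrt L)$. ∎

**Proposition 2** Fix $\epsilon\in(0,1)$ and $x_0>b_0$ with $x_0\ne b_1$. Put

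$$L'=\frac{1+\epsilon}{1-\epsilon}L,\qquad w=x_0\sqrt{L'},\qquad\varphi(z)=(1-\epsilon)L'\,U(z/\sqrt{L'})+2\epsilon y^2.$$

For large $N$ there is a complex function $f$ in the one-dimensional space $\mathbb H$ such that:

- $\|f\|\le C$;
- $|f(x)|^2\ge ce^{\varphi(x)}$ for real $x$ with $|x-w|\le1$;
- $|f(x)|^2\le e^{\varphi(x)+o(L)}$, uniformly over real $x=O(\sqrt L)$.

*Proof.* We use two published results.

1. The complexification of $\mathbb H$ consists of the entire functions with $\|f\|^2=\pi^{-1}\int_{\mathbb C}|f|^2e^{-2y^2}\,dx\,dy<\infty$ (Steinwart, Hush, and Scovel 2006).
2. Suppose $\varphi-\epsilon|z|^2$ is subharmonic and $g$ is smooth with compact support. Then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}\le(2/\epsilon)\int|g|^2e^{-\varphi}$ (Hörmander 1965, Section 2.2).

By Lemma 5, our $\varphi$ meets the condition in the second result, and $\varphi\le2y^2$.

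Near $x_0$, $U$ is either harmonic or equal to $2y^2$. Also $2y^2=|z-w|^2-\operatorname{Re}\big((z-w)^2\big)$. So there is a fixed $\delta>0$ such that, on the disk $|z-w|<2\delta\sqrt{L'}$,

$$\varphi(z)=2\operatorname{Re}H(z)+a|z-w|^2$$

with $H$ holomorphic and $a\in\{\epsilon,1\}$.

Let $\chi$ be a smooth cutoff supported in this disk, with $0\le\chi\le1$, bounded gradient, and $\chi=1$ on $|z-w|\le\delta\sqrt{L'}$. Solve $\bar\partial u=e^H\bar\partial\chi$. Then

$$\int|u|^2e^{-\varphi}\le C\int_{|z-w|\ge\delta\sqrt{L'}}e^{-a|z-w|^2}\to0.$$

The function $f=\chi e^H-u$ is entire, and $\int|f|^2e^{-\varphi}\le C$. Since $\varphi\le2y^2$, we have $\|f\|\le C$.

On $|z-w|<2$, the function $ue^{-H}$ is holomorphic and its $L_2$ norm tends to zero. It therefore tends to zero uniformly on $|z-w|\le1$, which gives the lower bound.

Finally, the sub-mean inequality gives $|f(x)|^2\le C\exp\{\sup_{|z-x|\le1}\varphi(z)\}$. The upper bound follows from uniform continuity of $U$ on compact sets. ∎

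For $x_0>b_1$ we have $\varphi=0$ on the real axis near $w$. Proposition 2 then yields a variance bounded below by a constant. A lower bound of $N^{-o(1)}$ would be too weak for the IPFS.

**Theorem 3** Suppose Assumptions 1, 2 and 4 hold with $p=2$ and $K(\mathbf x,\mathbf x')=\exp(-|\mathbf x-\mathbf x'|^2/2)$.

(i) If $\beta\ge\beta^*$, then

$$\mathscr M=N^{-1+o_P(1)},\qquad\mathscr P=N^{-\sinh(\theta)/\theta+o_P(1)}.$$

If $\beta>\beta^*$, then moreover $\mathscr M=(1+o_P(1))R(0,N)$.

(ii) If $\beta<\beta^*$, take $\vartheta=\theta$. The equation $hb_0^2=\beta$ has a solution $t>\theta$. For any solution,

$$\mathscr M=N^{-\alpha(\theta,t)+o_P(1)},\qquad\mathscr P=N^{-\psi(\theta,t)+o_P(1)},\qquad\beta<\alpha(\theta,t)<1.$$

(iii) For any $\beta\in(0,1]$, take $\vartheta=0$. The equation $hb_0^2=\beta$ has a solution $t>0$. For any solution,

$$\mathscr M^\circ=N^{-\alpha(0,t)+o_P(1)},\qquad\mathscr P^\circ=N^{-\psi(0,t)+o_P(1)}.$$

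Both exponents tend to $0$ as $\beta\to0$.

*Proof.* **Parameters.** In case (i), take $t=\vartheta=\theta$. Then $Z(s)=A\cosh s$ with $A^2=2/(\theta\sinh\theta)$, so

$$hb_0^2=\beta^*,\qquad hb_1^2=\frac{\sinh\theta}\theta>1.$$

By (8), $W(r)<0$ for $0<r\le t/2$. Together with $U=0$ beyond $b_1$, this gives

$$U(x)<hx^2-1\quad\text{for }|x|>b_0\text{ in case (i).}\tag{11}$$

For $t>\vartheta$, $b_0$ is positive and continuous in $t$. We need its limits.

- As $t\downarrow\theta$ with $\vartheta=\theta$, we have $a_1\to\infty$, while the contributions of $l\ge3$ to the sums in (2) stay bounded. So $hb_0^2\to\beta^*$.
- As $t\to\infty$, the terms with $l=1$ dominate. So $b_0^2\sim2/(t\sinh t)$ and $b_1^2\sim1/t$.
- As $t\downarrow0$ with $\vartheta=0$, the $l$-th term of $A^{-2}$ is at most $C/(lt)^2$, and $a_1\ge t^{-2}$. So $b_0^2\ge ct^{-2}\to\infty$.

This proves that $t$ exists in (ii) and (iii). In (iii), $\beta\to0$ forces $t\to\infty$, so $\alpha\le\psi\to0$.

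We have $\eta=h$ in (i) and (ii), and $\eta=0$ in (iii). In all three cases $hb_0^2\le\beta$, and Lemma 5, (3) and (11) give

$$\alpha=\min_{x\in\mathbb R}\{hx^2-U(x)\},\qquad U(x)\le\eta x^2-1\ \text{ whenever }hx^2\le\beta.\tag{12}$$

In case (i), $\alpha=1$. In case (ii), (8) gives $W'(0)=AF'(1)>0$ along the real axis. Hence $hx^2-U(x)<1$ just to the right of $b_0$, and $\alpha<1$. Also $hx^2-U(x)$ equals $1$ on $[-b_0,b_0]$ and exceeds $hb_0^2=\beta$ elsewhere, so $\alpha>\beta$.

**Upper bounds.** By Lemma 3(b) in cases (i) and (ii), and Lemma 3(c) in case (iii), the hypothesis of Proposition 1 holds with high probability for every small $\epsilon$. Integrate its conclusion. The set $\{Q>2L\}$ has probability $N^{-2+o(1)}$. Its complement has volume $N^{o(1)}$, and the density there is $e^{-Q}N^{o(1)}$. The IMSE is therefore at most

$$N^{\epsilon+\sup_x\{U(x/\lambda)-hx^2\}+o(1)}+N^{-2+o(1)}.$$

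As $\epsilon\to0$, the first exponent tends to $-\alpha$.

Next fix $\gamma\in(0,\psi)$. Since $U<0$ on $(-b_1,b_1)$, a small $\epsilon$ makes the variance at most $N^{-c}$ on $\{Q\le(\psi-\gamma)L\}$. By Lemma 1(a) and (4), the IPFS is at most $N^{-\psi+\gamma+o(1)}$.

If $\beta>\beta^*$, pick $\beta'\in(\beta^*,\beta)$ and apply Proposition 1 to $v_{\mathscr X}$. By (11), $\sup_{hx^2\ge\beta'}\{U(x)-hx^2\}<-1$. The same integration gives $N\int_{Q>\beta'L}v_{\mathscr X}\,dP\to0$. Lemma 4 now yields $\mathscr M=(1+o_P(1))R(0,N)$.

**Lower bounds.** The test function $K_{\mathbf x}$ gives $v\ge v^\circ\ge c/N$. This accounts for the value $1$ in (3).

Rotate coordinates so that $Q(\mathbf e_1)=h$, and write $\mathbf x=(x,\mathbf x_\perp)$. With $f$ from Proposition 2, put

$$\tilde f(\mathbf x)=f(x)\,e^{-|\mathbf x_\perp|^2/2}.$$

Since $K$ is a product kernel, $\|\tilde f\|=\|f\|\le C$.

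By Lemma 3(a), with high probability every $\mathbf x_j$ lies in $\{Q\le\beta L'\}$. On that set $hx^2\le Q(\mathbf x)\le\beta L'$. So (12) gives

$$\varphi(x)\le(1-\epsilon)(\eta x^2-L')\le\eta Q(\mathbf x)/h-(1+\epsilon)L,$$

and hence $|\tilde f|^2\le N^{-1-\epsilon+o(1)}e^{\eta Q/h}$ there.

In case (iii), it follows that $N\max_j|\tilde f(\mathbf x_j)|^2=o_P(1)$. In cases (i) and (ii), (4) gives

$$\mathrm E\Big[n\sum_j|\tilde f(\mathbf x_j)|^2\,1\{Q(\mathbf x_j)\le\beta L'\}\Big]\le N^{-\epsilon+o(1)},$$

so $n\sum_j|\tilde f(\mathbf x_j)|^2=o_P(1)$.

Thus, with high probability, the relevant variance is at least $c|\tilde f|^2$. This variance is $v$ in (i) and (ii), and $v^\circ$ in (iii). On the unit ball around $w\mathbf e_1$ it is therefore at least $ce^{\varphi(x)}$. That ball has probability $\exp\{-hx_0^2L'+o(L)\}$, so the IMSE is at least

$$\exp\big\{L'\big[(1-\epsilon)U(x_0)-hx_0^2\big]+o(L)\big\}.$$

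Let $\epsilon\to0$ and optimize over $x_0$. By continuity of $U$ and (12), this and the bound $c/N$ give the exponent $\alpha$.

If $x_0>b_1$, the variance is at least a constant on the ball. Lemma 1(b) then bounds the IPFS below by $\exp\{-hx_0^2L'+o(L)\}$. Letting $\epsilon\to0$ and $x_0\downarrow b_1$ gives the exponent $\psi$. ∎

Theorem 3 shows that $\mathscr M=N^{-1+o_P(1)}$ if and only if $\beta\ge\beta^*$. Above the threshold, replication does not even change the leading constant. Below it, a power of $N$ is lost. By part (iii), every policy needs polynomially many random covariates to reach an IMSE of $N^{-1+o(1)}$.

The exponents do not depend on $k$, $\Delta_0$ or $\sigma^2$, and they depend on the dimension and the covariate distribution only through $h$. They are also unchanged if the known noise variances vary with the design and covariate between two positive constants, since by (1) this changes each kriging variance by a bounded factor.

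For fixed $n$, part (i) gives $\mathscr P=m^{-\sinh(\theta)/\theta+o_P(1)}$. This is smaller than the IMSE by a power of $m$, but it is not exponentially small. The hypotheses of Theorem 2(ii) and (iii) of Gao et al. (2019) therefore cannot be satisfied in this model.

## 4 NUMERICAL EXAMPLES

In this section, we evaluate the formulas of Theorem 3. The numbers are asymptotic exponents, not simulation estimates, and the $o_P(1)$ terms may matter at moderate budgets.

Take $d=1$, the kernel $\exp\{-(x-x')^2/(2\ell^2)\}$ and $N(0,\tau^2)$ covariates. Then $h=\ell^2/(2\tau^2)$ and $2\sinh(\theta/2)=\ell/\tau$. The eigenvalues are geometric with ratio $e^{-\theta}$ (Rasmussen and Williams 2006), so $R(0,N)\sim\sigma^2\log N/(\theta N)$.

Table 1: The threshold and the IPFS exponent above it.

| $\ell/\tau$ | $\theta$ | $\beta^*$ | $\sinh(\theta)/\theta$ |
|---|---|---|---|
| 0.5 | 0.495 | 0.980 | 1.041 |
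| 1 | 0.962 | 0.929 | 1.162 |
| 2 | 1.763 | 0.802 | 1.605 |
| 4 | 2.887 | 0.620 | 3.098 |

When the length scale equals the standard deviation of the covariate, $n$ can grow only like $N^{0.07}$ before the IMSE rate deteriorates. This happens although $NR(0,N)/\sigma^2$, the effective number of parameters, is only of order $\log N$.

For a point below the threshold, take $\ell/\tau=2$, so that $h=2$ and $\cosh\theta=3$. The choice $\cosh t=5$ gives $\beta\approx0.435$, $\alpha\approx0.83$ and $\psi\approx1.40$. With the same covariates, optimal allocation corresponds to $\vartheta=0$ and $\cosh t\approx5.79$. It raises the IPFS exponent to about $1.68$.

## 5 CONCLUSIONS

OSOA converts offline simulation into online accuracy, and the conversion depends on how the budget is split between covariates and replications. For correctly specified, centered SK models with normal noise, we bounded the IMSE from both sides by a rate function that deletes covariate mass of about $1/m$. Under Assumptions 2–4, the sign of $1/p+1/q-1$, when nonzero, decides whether replications can make up for that mass. For the squared exponential kernel with Gaussian-type covariates, they can do so down to $m=N^{(2/\theta)\tanh(\theta/2)}$ with equal replications. In that model we obtained the exact IMSE and IPFS exponents for every $\beta$, with equal and with optimal allocation.

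The extrapolation gains rely on the kernel being correct, and the lower bounds rely on simulating only at the sampled covariates. Estimated kernels and trends, and the other points of the line $1/p+1/q=1$, are not covered here.
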